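\documentclass[leqno,12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.2in]{geometry}

\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}[thm]{Corollary}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{alg}[thm]{Algorithm}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbf{R}}
\newcommand{\bx}{\bar x}
\newcommand{\one}{\mathbf{1}}
\newcommand{\E}{\mathbf{E}}
\newcommand{\Prob}{\mathbf{P}}
\newcommand{\cA}{\mathcal A}
\newcommand{\cB}{\mathcal B}
\newcommand{\cI}{\mathcal I}
\newcommand{\cJ}{\mathcal J}
\newcommand{\cQ}{\mathcal Q}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\spn}{span}

\title{Memory lower bounds for local Newton methods\\ on max functions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
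Between oracle calls, Newton's method remembers only its iterate. The bundle Newton method of Lewis and Wylie, which minimizes a black-box maximum of $k$ smooth functions on $\R^n$ at a $k$-step quadratic rate, remembers $k$ gradients and $k$ Hessians. We determine how much any method, even a randomized one, must keep. We consider well-conditioned nondegenerate minimizers with $2\le k\le n+1$, in fixed dimension and in the limit of high accuracy, and count the numbers held between calls at the working precision. To square the error within a fixed multiple of $k$ calls, order $n^2$ numbers are necessary and sufficient, even for a maximum of two quadratics. If every Hessian is known to be the identity, the order is $kn$, so the bundle cannot shrink by more than a constant factor. Finally, suppose that $k\le n/2$ and that the method never erases, but writes only $m$ numbers per call. For $m$ between a constant multiple of $n$ and $n^2$, the optimal number of calls per squaring has order $kn/\sqrt m$.
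\end{abstract}

\section{Introduction}

Newton's method for a smooth function on $\R^n$ needs almost no memory. An oracle supplies the gradient and Hessian at the current point, the method solves a linear system, and everything except the new point can be discarded. This matters at large scale, where the Hessian may be available as an operator but too large to copy.

A nonsmooth objective cannot be understood from one point. Lewis and Wylie \cite{LW} consider a max function
\[
f(x)=\max_{i=1,\dots,k} f_i(x)\qquad(x\in\R^n),
\]
with an oracle that describes only the smooth piece $f_i$ active at the query point. Near a nondegenerate minimizer, their method converges $k$-step quadratically. It maintains a bundle of $k$ reference points, each with its gradient and Hessian. The recent superlinear method of Gebken and Ulbrich \cite{GU} also rests on a bundle of Taylor expansions. Lewis and Wylie show that their own algorithm cannot succeed with a smaller bundle, but the argument concerns a particular optimality measure. Could another method be as fast with far less memory, perhaps by aggregating, sketching or revisiting the reference points?

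We prove that it could not. Fix $n$ and $k$, with $2\le k\le n+1$, and consider reducing the error from order $r$ to order $r^2$, as $r\to0$. Call $\log_2(1/r)$ bits a \emph{word}, and charge only for what is kept between oracle calls. Our test functions are maxima of $k$ well-conditioned convex quadratics. If the number of calls is a fixed multiple of $k$, then the least possible storage has order $n^2$ words. If all the Hessians equal the identity, it has order $kn$ words, the size of a bundle of $k$ gradients. For $k\le n/2$ we also find a sharp tradeoff. Suppose a method keeps everything it writes, but writes only $m$ words per call, where $m$ lies between a constant multiple of $n$ and $n^2$. The optimal number of calls then has order $kn/\sqrt m$. Thus, with a few vectors per call, a smooth function needs one call, while a maximum of two needs order $\sqrt n$.

Our way of counting memory follows Woodworth and Srebro \cite{WS}. Lower bounds in that model began with Marsden, Sharan, Sidford and Valiant \cite{MSSV}, and include \cite{BZJ,CP,MNS,YB}. They concern the global complexity of Lipschitz convex minimization or feasibility, with first-order or separation oracles. Closer to our setting are the bounds for accurate, well-conditioned regression in \cite{SSV,OAI}. There each measurement is fresh and is seen once, whereas our methods can revisit a piece at will. Quadratic bounds are also known for streaming and distributed linear problems with no assumption of good conditioning \cite{DKS,VWW}. For two players minimizing a sum of well-conditioned quadratics, Arjevani and Shamir \cite{AS} prove a quadratic bound for one round of communication, and treat several rounds under a span assumption.

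We too use two players. Counting their bits is not enough, since with many rounds a nearly linear number of words solves a well-conditioned problem \cite{TL}. We instead track how accurately each player can name a \emph{subspace} containing the solution. The round-by-round induction is in the spirit of Nisan and Wigderson \cite{NW}, and the use of a high moment is in the spirit of \cite{Raz,SSV}. To handle an arbitrary order of visits to the pieces, we use a combinatorial idea of Alon and Maass \cite{AM}.

\section{Methods with limited memory}

Throughout, $2\le k\le n+1$, logarithms have base 2, and $|\cdot|$ and $\|\cdot\|$ denote the Euclidean and spectral norms. Constants hidden by $O(\cdot)$ may depend on $n$ and $k$. \emph{Absolute} constants depend on nothing.

\subsection{The model}

At a point $x$, the oracle returns the least index $i$ with $f_i(x)=f(x)$, along with $f_i(x)$, $\nabla f_i(x)$ and $\nabla^2f_i(x)$. This oracle is stronger than the one in \cite{LW}, which hides the index and answers only where one piece is active. Our upper bounds use only the weaker oracle.

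A \emph{method} maintains a bit string, its \emph{memory}, which is initially empty. Each query point is a function of the memory. The new memory is a function of the old memory and the oracle's answer. The output $\hat x$ is a function of the final memory. These are arbitrary Borel functions, and they may depend on the call number and on a random seed independent of $f$. In particular, the work and space used to process a single answer are free.

The method \emph{stores} $S$ bits if its memory has length $S$ after every call. It \emph{records} $S_t$ bits at call $t$ if that call appends $S_t$ bits to the memory and erases nothing. A method storing $S$ bits can be imitated by one recording $S$ bits per call, so lower bounds for recording also apply to storage.

\subsection{A test class}

Following \cite{LW}, a point $\bx$ satisfies the \emph{strong second-order conditions} if all the pieces are active there, their gradients are affinely independent, some positive multipliers $\bar\lambda_i$ with sum one satisfy $\sum_i\bar\lambda_i\nabla f_i(\bx)=0$, and $\sum_i\bar\lambda_i\nabla^2f_i(\bx)$ is positive definite on the subspace where the linear forms $\nabla f_i(\bx)^T(\cdot)$ all agree. A bundle $\{s_1,\dots,s_k\}$ is \emph{full} if $f_i$ alone is active at $s_i$, for each $i$.

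Set $d=n-k+1$, and identify $\R^n$ isometrically with $\R^d\times V$, where $V=\{v\in\R^k:\sum_iv_i=0\}$. We write $x=(u,v)$. The gradients $\pi_i$ of the linear functions $x\mapsto v_i$ are the vertices of a regular simplex. All our examples are small perturbations of
\[
f^\circ(x)=\max_i v_i+\tfrac12|x|^2 .
\]
For $0<r\le 1/(100k)$, let $\cQ(r)$ consist of the maxima of $k$ quadratics having a minimizer $\bx$ that satisfies the strong second-order conditions and the bounds
\begin{equation}\label{class}
\begin{gathered}
|\bx|\le2r,\qquad |f(\bx)|\le r,\qquad |\bar\lambda-\tfrac1k\one|\le2r,\\
|\nabla f_i(\bx)-\pi_i|\le\tfrac1{10k},\qquad \|\nabla^2f_i-I\|\le\tfrac1{10}\qquad(i=1,\dots,k).
\end{gathered}
\end{equation}
Let $\cQ_I(r)$ be the subclass in which every Hessian equals $I$. These problems are uniformly well conditioned. The points $12r\pi_i$ form a full bundle that is known in advance, and each oracle answer determines the active piece completely.

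\begin{defn}
Consider a family of methods, one for each small $r$, each making $T$ calls. The family \emph{squares the error on $\cQ$ in $T$ calls} if there is a constant $K$ such that, for all small $r$ and all $f\in\cQ(r)$, we have $|\hat x-\bx|\le Kr^2$ with probability at least $1/2$. The definition for $\cQ_I$ is the same. By \emph{$m$ words} we mean $\lceil m\log(1/r)\rceil$ bits, where $m>0$ is independent of $r$.
\end{defn}

\subsection{An economical Newton method}

We first see what is achievable. The ingredients are standard: sequential quadratic programming, iterative refinement with a low-precision matrix \cite{Mol}, and the gradual transmission of Hessians, as in \cite{IQR}.

Let $f$ be any max function satisfying the strong second-order conditions at $\bx$, with Hessians that are Lipschitz near $\bx$. For $z=(x,\tau,\lambda)$, define
\[
\Psi(z)=\Big(\sum_i\lambda_i\nabla f_i(x),\ \ 1-\sum_i\lambda_i,\ \ \big(f_i(x)-\tau\big)_{i=1}^k\Big).
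\]
This map vanishes at $\bar z=(\bx,f(\bx),\bar\lambda)$. Both $\Psi$ and its Jacobian can be accumulated one piece at a time. By affine independence, there are vectors $w_i$ such that
\begin{equation}\label{directions}
\big(\nabla f_i(\bx)-\nabla f_l(\bx)\big)^Tw_i>|\nabla f_i(\bx)-\nabla f_l(\bx)|\qquad(l\ne i).
\end{equation}
The condition is open, so these vectors can be found from any full bundle near $\bx$ and kept in a number of bits independent of $r$.

\begin{alg}[Squaring the error in $R$ sweeps]\label{algorithm}
Given $z_0=(x_0,\tau_0,\lambda_0)$ and $r$, let $\tilde\Psi$ be the map $\Psi$ with each $f_i$ replaced by the quadratic Taylor model of $f$ at $s_i=x_0+rw_i$. For $h=0,\dots,R-1$:
\begin{enumerate}
\item Call the oracle at $s_1,\dots,s_k$. Accumulate $\psi\approx\tilde\Psi(z_h)$, rounding each contribution to multiples of $r^2$.
\item If $h=0$, use the same calls to accumulate $\tilde J\approx\tilde\Psi'(z_0)$, rounding each contribution to multiples of $r^{1/R}$.
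\item Let $z_{h+1}$ be $z_h-\tilde J^{-1}\psi$, rounded to multiples of $r^2$.
\end{enumerate}
\end{alg}

\begin{prop}[Upper bounds]\label{upper}
Fix $f$ and the vectors $w_i$ as above, and an integer $R\ge1$. As $r\to0$, if $|z_0-\bar z|\le r$ then $|z_R-\bar z|=O(r^2)$. For an absolute constant $C_0$ and all small $r$, Algorithm \ref{algorithm} can be implemented
\begin{enumerate}
\item[\rm(a)] in $Rk$ calls, storing $C_0(n+n^2/R)$ words;
\item[\rm(b)] in $Rk$ calls, storing $C_0(n+kn/R)$ words, if every Hessian is known to be $I$;
\item[\rm(c)] in $2Rk$ calls, recording $C_0(n+n^2/R^2)$ words per call.
\end{enumerate}
Versions {\rm(a)} and {\rm(c)} square the error on $\cQ$, and version {\rm(b)} does so on $\cQ_I$.
\end{prop}

\begin{proof}
The Jacobian $J=\Psi'(\bar z)$ is invertible. Indeed, a null vector $(\xi,\tau,\mu)$ satisfies $\nabla f_i(\bx)^T\xi=\tau$ for all $i$, so $\tau=0$ by stationarity. The second-order condition then gives $\xi=0$, and affine independence gives $\mu=0$.

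For small $r$, condition (\ref{directions}) makes the bundle $\{s_i\}$ full. By Taylor's theorem, $\tilde J=J+O(r^{1/R})$, and $\psi=J(z_h-\bar z)+O(r^2)$ whenever $z_h-\bar z=O(r)$. Hence
\[
|z_{h+1}-\bar z|=O\big(r^{1/R}|z_h-\bar z|+r^2\big),
\]
and the error estimate follows by induction.

Each entry of $z_0$, $z_h$ and $\psi$ takes $2+o(1)$ words. The matrix $\tilde J$ is determined by $k$ gradients and one weighted sum of Hessians, at $1/R+o(1)$ words per entry. This proves (a). For (b), use $I$ in place of the weighted sum. For (c), begin with $R$ extra sweeps, in which each call records one $R$th of the bits of that piece's contribution to $\tilde J$. Each later call records only its contribution to $\psi$, and the iterates are functions of the record.

On $\cQ(r)$, use $z_0=(0,0,\frac1k\one)$, $w_i=4\pi_i$ and radius $3r$. By (\ref{class}), condition (\ref{directions}) holds with a uniform margin, and $J$ lies in a fixed compact set of invertible matrices. All the estimates are therefore uniform.
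\end{proof}

\section{A two-player tool}

In this section and the next, max functions play no role. Alice and Bob hold independent random matrices $A$ and $B$, with values in compact sets $\cA$ and $\cB$. They wish to approximate $X=X(A,B)$, where $X\colon\cA\times\cB\to\R^D$ is continuous. A \emph{protocol} is a sequence of messages whose senders and lengths are fixed in advance. Each message is a Borel function of the sender's matrix and the earlier messages, and the output is a function of all the messages. After $L$ bits, the possible transcripts partition $\cA\times\cB$ into at most $2^L$ product sets, or \emph{rectangles}.

Fix an integer $q$ with $1\le q\le D$. The letter $W$ always denotes a $q$-dimensional subspace of $\R^D$. Let $[x]_\epsilon$ be the result of rounding each coordinate of $x$ down to a multiple of $\epsilon/\sqrt D$, so that $|[x]_\epsilon-x|\le\epsilon$.

The following property says that one matrix $B$ is unlikely to confirm $q$ independent predictions.

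\begin{defn}\label{hide}
Let $0<\epsilon\le\rho/2$. We say that $B$ \emph{hides $X$ at scales $(\rho,\epsilon)$ with error $\eta$} if the following holds for all fixed $A_1,\dots,A_q\in\cA$ and $W_1,\dots,W_q$. With $X_j=X(A_j,B)$ and $Y_j=[X_j]_\epsilon$, the probability that
\begin{equation}\label{event}
\dist(X_j,W_j)<\epsilon\quad\mbox{and}\quad\dist\big(X_j,\spn\{Y_1,\dots,Y_{j-1}\}\big)\ge\rho
\end{equation}
for all $j=1,\dots,q$ is at most $\eta$. The definition for $A$ is symmetric.
\end{defn}

Given a partition into rectangles $\cA'\times\cB'$, define
\[
\alpha(\epsilon)=\sum_{\cA'\times\cB'}\E_A\Big[\one_{\cA'}(A)\,\sup_W\Prob_B\big(B\in\cB',\ \dist(X,W)<\epsilon\big)\Big].
\]
This is Alice's best chance of naming a subspace within $\epsilon$ of $X$, when she knows her matrix and the rectangle. Define $\beta(\epsilon)$ for Bob in the same way. The inner probability is lower semicontinuous in $W$, so the supremum can be restricted to a countable dense family. It is therefore measurable, and admits nearly optimal Borel selections.

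\begin{lem}\label{balance}
If $B$ hides $X$ at scales $(\rho,\epsilon)$ with error $\eta$, then every partition into at most $2^L$ rectangles satisfies
\[
\alpha(\epsilon)\le\beta(\rho)+(2^L\eta)^{1/q}.
\]
\end{lem}

\begin{proof}
Fix a rectangle $\cA'\times\cB'$, with sides of probability $\mu$ and $\nu$, and a Borel selection $W(A)$. Define
\begin{align*}
g(B)&=\Prob_A\big(A\in\cA',\ \dist(X,W(A))<\epsilon\big),\\
s(B)&=\sup_W\Prob_A\big(A\in\cA',\ \dist(X,W)<\rho\big).
\end{align*}
Draw independent copies $A_1,\dots,A_q$ of $A$, and set $W_j=W(A_j)$. Consider the event that $A_j\in\cA'$ and (\ref{event}) holds, for every $j$.

Given $B$ and $A_1,\dots,A_{j-1}$, the span in (\ref{event}) is a fixed subspace of dimension less than $q$. The $j$th requirement therefore has conditional probability at least $g(B)-s(B)$. On the other hand, given $A_1,\dots,A_q\in\cA'$, the whole event has probability at most $\eta$. We deduce
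\[
\E\big[(g(B)-s(B))_+^q\big]\le\mu^q\eta .
\]
H\"older's inequality now gives
\[
\E[\one_{\cB'}g]\le\E[\one_{\cB'}s]+\nu^{1-1/q}\mu\,\eta^{1/q}\le\E[\one_{\cB'}s]+(\mu\nu)^{1-1/q}\eta^{1/q}.
\]
Take the supremum over selections, and sum over the rectangles. The numbers $\mu\nu$ have sum one, so $\sum(\mu\nu)^{1-1/q}\le2^{L/q}$.
\end{proof}

A player learns nothing by speaking. This observation turns the lemma into a bound for protocols.

\begin{thm}\label{tool}
Consider a protocol with $\ell$ messages and output $\hat y$, in which the first $t$ messages have total length $L_t$. Suppose that $A$ and $B$ each hide $X$ at scales $(\rho_{t-1},\rho_t)$ with error $\eta_t$, for $t=1,\dots,\ell$. Suppose also that, for every $W$ and every fixed value of either matrix, the event $\dist(X,W)<\rho_0$ has probability at most $\eta_0$. Then
\[
\Prob\big(|\hat y-X|<\rho_\ell\big)\le\eta_0+\sum_{t=1}^\ell(2^{L_t}\eta_t)^{1/q}.
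\]
\end{thm}

\begin{proof}
Let $\alpha_t$ and $\beta_t$ correspond to the partition after $t$ messages, and set $\gamma_t=\max\{\alpha_t(\rho_t),\beta_t(\rho_t)\}$. Then $\gamma_0\le\eta_0$. If Alice sends message $t$, then only her side of each rectangle is subdivided, so $\alpha_t=\alpha_{t-1}$. Hence $\alpha_t(\rho_t)\le\gamma_{t-1}$, and Lemma \ref{balance} with the players exchanged gives
\[
\beta_t(\rho_t)\le\alpha_{t-1}(\rho_{t-1})+(2^{L_t}\eta_t)^{1/q}.
\]
Thus $\gamma_t\le\gamma_{t-1}+(2^{L_t}\eta_t)^{1/q}$, and the same holds if Bob sends. Finally, $\hat y$ is constant on each final rectangle and lies in some $W$, so the probability in question is at most $\alpha_\ell(\rho_\ell)$.
\end{proof}

\section{Hiding the solution}

\subsection{Well-conditioned equations}

Suppose first that $X$ solves an equation $\Phi(A,y,By)=0$ for $y$, where $\Phi$ is a Borel map. If $X$ is close to a subspace $F$, then the restriction of $B$ to $F$ already locates $X$ approximately. We can therefore count candidates for $X$ locally, and obtain an estimate depending only on the ratio $\epsilon/\rho$. The sharpness of our tradeoff comes from this feature.

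\begin{lem}\label{linear}
Suppose that, for all $A\in\cA$, $B\in\cB$ and $y\in\R^D$,
\begin{equation}\label{conditioned}
|X|\ge\tfrac12\qquad\mbox{and}\qquad\tfrac12|y-X|\le|\Phi(A,y,By)|\le2|y-X|.
\end{equation}
Suppose also that the law of $B$ is at most $K$ times the law of a random matrix $G$ satisfying
\begin{equation}\label{smallball}
\Prob\Big(|\Phi(A,y,Gy)|\le\epsilon\ \Big|\ G|_F\Big)\le K\Big(\frac{\epsilon}{\dist(y,F)}\Big)^{2q}
\end{equation}
for all $A\in\cA$, all subspaces $F$ of dimension less than $q$, all $y\notin F$ and all $\epsilon>0$. Then $B$ hides $X$ at all scales $(\rho,\epsilon)$ with error $O((\epsilon/\rho)^{q^2})$. Furthermore, $\Prob_B(\dist(X,W)<\epsilon)=O(\epsilon^q)$ for every $A$ and $W$. The constants depend only on $K$ and $D$.
\end{lem}

\begin{proof}
Fix the matrices $A_j$ and subspaces $W_j$. For $h\le q$, consider the tuples $(y_1,\dots,y_h)$ of points in the rounding lattice such that
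\[
\dist(y_j,W_j)\le2\epsilon\quad\mbox{and}\quad\delta_j:=\dist(y_j,F_{j-1})\ge\rho/2\qquad(j\le h),
\]
where $F_j=\spn\{y_1,\dots,y_j\}$. This family is countable and not random. Let $y_j'$ be the projection of $y_j$ onto $F_{j-1}$. Say that the tuple \emph{survives} if, for each $j\le h$,
\begin{enumerate}
\item[(i)] $G$ agrees on $F_{j-1}$ with some member of $\cB$, and $|\Phi(A_j,y_j',Gy_j')|\le4\delta_j$;
\item[(ii)] $|\Phi(A_j,y_j,Gy_j)|\le2\epsilon$.
\end{enumerate}
Suppose that $G\in\cB$ and that (\ref{event}) holds with $B=G$ for $j\le h$. Then $(Y_1,\dots,Y_h)$ belongs to the family. It survives by (\ref{conditioned}), because $|Y_j-X_j|\le\epsilon$ and $|Y_j'-X_j|\le\delta_j+\epsilon\le2\delta_j$. We claim that the expected number of surviving $h$-tuples is $O((\epsilon/\rho)^{qh})$.

Fix $(y_1,\dots,y_{h-1})$, and condition on the restriction of $G$ to $F_{h-1}$. This restriction determines whether the shorter tuple survives, and which points $y_h$ satisfy (i). If there are any such points, choose $B'\in\cB$ agreeing with $G$ on $F_{h-1}$. By (\ref{conditioned}), each of them satisfies
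\[
|y_h-X(A_h,B')|\le\delta_h+2|\Phi(A_h,y_h',B'y_h')|\le9\delta_h .
\]
For $\Delta\ge\rho/2$, those with $\Delta\le\delta_h<2\Delta$ thus lie in one ball of radius $18\Delta$, and within $2\epsilon$ of $W_h$. There are $O((\Delta/\epsilon)^q)$ such lattice points. By (\ref{smallball}), each satisfies (ii) with conditional probability $O((\epsilon/\Delta)^{2q})$. Summing over $\Delta=\rho/2,\rho,2\rho,\dots$ shows that the conditional expected number of surviving extensions is $O((\epsilon/\rho)^q)$. The claim follows by induction.

The case $h=q$ gives the first assertion. The case $h=1$ with $\rho=1/2$ gives the second for $\epsilon\le1/4$, and for larger $\epsilon$ it is trivial.
\end{proof}

\subsection{Low-rank updates}

When Bob holds only $p$ vectors in $\R^D$, with $p$ much smaller than $D$, we need an exponent of order $pD$. We obtain it at the price of more widely separated scales.

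\begin{lem}\label{lowrank}
Let $X=(M(A)+BB^T)^{-1}e$, where $e$ is a unit vector and the symmetric matrix $M(A)\succeq I$ is continuous in $A$. Suppose that $B\in\R^{D\times p}$ has a bounded density, that $p\ge2$ is even, and that $4p\le q\le D/3$. Then, as $\rho\to0$, the matrix $B$ hides $X$ at scales $(\rho,\rho^8)$ with error $O(\rho^{pq/4})$, and
\[
\sup_{A,W}\Prob_B\big(\dist(X,W)<\rho\big)\to0 .
\]
\end{lem}

\begin{proof}
Set $\sigma=\rho^4$, $\epsilon=\rho^8$, $s=p/2$ and $M_j=M(A_j)$. The law of $B$ is at most a constant multiple of the standard Gaussian law. It therefore suffices to cover the set of $B\in\cB$ satisfying (\ref{event}) for all $j$ by events of small total Gaussian probability.

For such a matrix $B$, round each bounded vector $B^TX_j\in\R^p$ to a point $b_j$ of the lattice $(\epsilon/\sqrt p)\mathbf Z^p$, with error at most $\epsilon$. Go through $b_1,\dots,b_q$, selecting each vector whose distance from the span of those already selected is at least $\sigma$.

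\emph{Case 1: at least $s$ vectors are selected.} Since $BB^TX_j=e-M_jX_j$, each vector $Bb_j$ lies within $O(\epsilon)$ of the fixed subspace $\R e+M_jW_j$, which has dimension at most $q+1$. There are $O(\epsilon^{-ps})$ possibilities for the first $s$ selected vectors and their indices. Fix one possibility. For Gaussian $B$, given its action on the earlier selected vectors, the image of the next one is Gaussian with covariance at least $\sigma^2I$. This case therefore has probability
\[
O\big(\epsilon^{-ps}(\epsilon/\sigma)^{(D-q-1)s}\big)=O\big(\rho^{4s(D-q-1-2p)}\big)=O(\rho^{4sq}).
\]

\emph{Case 2: fewer than $s$ vectors are selected.} All the vectors $B^TX_j$ then lie within $O(\sigma)$ of an $s$-dimensional subspace $U\subset\R^p$. The Grassmannian of such subspaces has dimension $s^2$, so we may take $U$ from a fixed net of size $O(\sigma^{-s^2})$. Fix $U$, and an orthogonal matrix $[U_1\ U_2]$ whose first block spans $U$. Set $B_1=BU_1$ and $B_2=BU_2$. Then $B_2^TX_j=O(\sigma)$, so the vectors
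\[
X_j'=(M_j+B_1B_1^T)^{-1}e=X_j+(M_j+B_1B_1^T)^{-1}B_2B_2^TX_j
\]
satisfy $X_j'=Y_j+O(\sigma)$ and $B_2^TX_j'=O(\sigma)$.

By (\ref{event}), the singular values of $[Y_1\cdots Y_q]$ have product at least $(\rho/2)^q$. They are bounded, so at least $q/2$ of them exceed a positive constant times $\rho^2$. Since $\sigma=\rho^4$, the same is true of $[X_1'\cdots X_q']$ for small $\rho$. Each of the $s$ columns of $B_2$ must therefore have components of size $O(\sigma/\rho^2)$ along $\lceil q/2\rceil$ orthonormal directions that depend only on $B_1$. For Gaussian $B$, the blocks $B_1$ and $B_2$ are independent, so this case has probability
\[
O\big(\sigma^{-s^2}(\sigma/\rho^2)^{sq/2}\big)=O\big(\rho^{sq-4s^2}\big)=O(\rho^{pq/4}).
\]

For the last assertion, fix $A$ and $W$, and write $M=M(A)$. The matrices $B$ with $X\in W$ form an algebraic set. If such a matrix has just one nonzero column $b$, then $(b^TX)b\in\R e+MW$, where $b^TX=b^TM^{-1}e/(1+b^TM^{-1}b)$. This fails for generic $b$, so the algebraic set is proper, and $\Prob_B(X\in W)=0$. If the supremum did not tend to zero, compactness and Fatou's lemma would yield a pair $(A,W)$ contradicting this fact.
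\end{proof}

\section{A lower bound on curvature information}

Suppose that $k\le n-2$, so $d\ge3$. Fix a unit vector $e\in\R^d$ and a radius $0<r\le1/(100k)$. Draw $Z_1,\dots,Z_k$ independently and uniformly from the symmetric $d\times d$ matrices of norm at most $1/10$, and let $f$ have the pieces
\begin{equation}\label{hard}
f_i(u,v)=v_i+\tfrac12u^TZ_iu+\tfrac12|u-re|^2+\tfrac12|v|^2 .
\end{equation}
We first eliminate $v$ from the optimality conditions. For $y\in\R^d$, let $c_i(y)=\frac12r^2y^TZ_iy$. Let $\lambda(y)$ be the projection of $\frac1k\one+c(y)$ onto the set $\{\lambda:\sum_i\lambda_i=1,\ \lambda_i\ge\frac1{2k}\}$, and define
\[
\Phi(y)=y-e+\sum_i\lambda_i(y)Z_iy .
\]
Notice that $\Phi(y)$ depends on each matrix $Z_i$ only through $Z_iy$.

\begin{lem}\label{reduce}
The function $f$ belongs to $\cQ(r)$. Its minimizer has the form $(rX,\bar v)$, where $X$ is continuous in $(Z_1,\dots,Z_k)$, and $X$ and $\Phi$ satisfy {\rm(\ref{conditioned})}.
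\end{lem}

\begin{proof}
The map $y\mapsto y-\Phi(y)$ is continuous, and sends the ball $|y|\le2$ to within $1/5$ of $e$. By Brouwer's theorem, $\Phi$ has a zero $X$ with $|X-e|\le1/5$. Let $\bar v$ be the projection of $-c(X)$ onto $V$. Since $|c_i(X)|\le r^2/10$, we have $|\bar v_i|\le r^2/5$, and so $\lambda(X)=\frac1k\one-\bar v$. At the point $\bx=(rX,\bar v)$ all the pieces are equal, and
\[
\sum_i\lambda_i(X)\nabla f_i(\bx)=\big(r\Phi(X),\ \lambda(X)-\tfrac1k\one+\bar v\big)=0 .
\]
By convexity, $\bx$ is the minimizer. The bounds (\ref{class}) follow from $|X-e|\le1/5$ and $|\bar v|\le r/10$, and they imply the remaining strong second-order conditions.

Next we have
\[
\Phi(y)-(y-X)=\sum_i\lambda_i(y)Z_i(y-X)+\sum_i\big(\lambda_i(y)-\lambda_i(X)\big)Z_iX .
\]
We claim that $\sum_i|\lambda_i(y)-\lambda_i(X)|\le2|y-X|$. This is clear if $|y-X|\ge1$. Otherwise $|c_i(y)-c_i(X)|\le r^2|y-X|$, and since projection is nonexpansive, the sum is at most $kr^2|y-X|$. The displayed vector thus has norm at most $(0.1+0.24)|y-X|$. This proves (\ref{conditioned}), which in turn implies the continuity of $X$.
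\end{proof}

The next result says that, up to a lower-order term, recording $S$ bits adds at most $10\sqrt S/(kd)$ to the \emph{square root} of the number of correct bits.

\begin{thm}[Accuracy against recorded bits]\label{curvature}
Let $2\le k\le n-2$ and $0<r\le1/(100k)$. Apply to the random function {\rm(\ref{hard})} any method that makes $T\ge1$ calls and records $S_1\le\dots\le S_T$ bits. With probability at least $1-4^{-T}$,
\[
\log\frac r{|\hat x-\bx|}\le\Big(\frac{10}{kd}\sum_{t=1}^T\sqrt{S_t}\Big)^2+O(T^2),
\]
where the constant depends only on $n$ and $k$.
\end{thm}

\begin{proof}
We may fix the seed. Call the sequence of indices returned by the oracle the \emph{trace}, and fix one of the $k^T$ possible traces $(i_1,\dots,i_T)$. Let $a$ and $b$ be two distinct indices with the smallest values of $\sum_{t:\,i_t=i}\sqrt{S_t}$. The set $\mathcal T=\{t:i_t\in\{a,b\}\}$ then satisfies
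\[
\sum_{t\in\mathcal T}\sqrt{S_t}\le\frac2k\sum_{t=1}^T\sqrt{S_t}.
\]
Give $A=Z_a$ to Alice and $B=Z_b$ to Bob, and fix the other matrices.

The players simulate the method, answering call $t$ with piece $i_t$ whether or not that piece is active. For $t\notin\mathcal T$, both can do so in silence. For $t\in\mathcal T$, the owner of the piece sends the $S_t$ recorded bits. The output is $\hat y=\hat u/r$, where $\hat x=(\hat u,\hat v)$. Whenever the true trace is the one we fixed, this protocol reproduces the true run, and $|\hat y-X|\le|\hat x-\bx|/r$. It has $\ell=|\mathcal T|$ messages. Since the numbers $S_t$ are nondecreasing, its cumulative lengths satisfy
\begin{equation}\label{lengths}
\sum_{h=1}^\ell L_h=\sum_{\substack{t,t'\in\mathcal T\\ t'\le t}}S_{t'}\le\sum_{t,t'\in\mathcal T}\sqrt{S_tS_{t'}}\le\Big(\frac2k\sum_{t=1}^T\sqrt{S_t}\Big)^2 .
\end{equation}

We apply Lemma \ref{linear} with $D=d$ and $q=\lfloor d/3\rfloor\ge d/5$. Let $G$ come from the Gaussian orthogonal ensemble, with unit variance off the diagonal. To check (\ref{smallball}), write $y=y'+\delta w$, where $y'\in F$, $\delta>0$, and $w$ is a unit vector orthogonal to $F$. Condition on $G|_F$ and on $w^TGw$. These data determine $y^TGy$, and hence $\lambda(y)$. By orthogonal invariance, the component of $Gw$ orthogonal to $F+\R w$ remains a standard Gaussian vector, in dimension at least $d-q\ge2q$. It enters $\Phi(y)$ with coefficient $\lambda_b(y)\delta\ge\delta/(2k)$. Thus (\ref{smallball}) holds with a constant depending only on $n$ and $k$. The same argument applies to Alice.

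Now use Theorem \ref{tool} with the scales
\[
\rho_0=2^{-K_1T},\qquad\rho_h=2^{-K_1T-L_h/q^2}\rho_{h-1}.
\]
Each of the $\ell+1$ terms in its bound is $O(2^{-K_1Tq})$, and hence at most $(8k)^{-T}$ for a suitable constant $K_1\ge1$ depending on $n$ and $k$. By (\ref{lengths}),
\[
\log\frac1{\rho_\ell}\le K_1T(T+1)+\Big(\frac{10}{kd}\sum_{t=1}^T\sqrt{S_t}\Big)^2 .
\]
Average over the fixed matrices and sum over the traces. The probability that $\log(r/|\hat x-\bx|)$ exceeds the right-hand side is at most $k^T(T+1)(8k)^{-T}\le4^{-T}$.
\end{proof}

\begin{cor}[A square-root law]\label{sqrt}
Let $2\le k\le n-2$. If a family of methods stores $m$ words, or records $m$ words per call, and squares the error on $\cQ$ in $T$ calls, then
\[
T\ge\frac{k(n-k+1)}{10\sqrt m}.
\]
For recording methods, if $k\le n/2$ and $2C_0n\le m\le n^2$, then the least possible $T$ lies between two absolute positive multiples of $kn/\sqrt m$.
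\end{cor}

\begin{proof}
With positive probability, the method succeeds and the bound in Theorem \ref{curvature} holds. Dividing that bound by $\log(1/r)$ and letting $r\to0$ gives $1\le100T^2m/(kd)^2$. For the matching upper bound, use Proposition \ref{upper}(c) with $R=\lceil n\sqrt{2C_0/m}\,\rceil$.
\end{proof}

The obstruction also appears on a single function, along an infinite run. A typical $N$-step quadratic rate is an error bound $2^{-b_t}$ after $t$ calls, where $b_t=b\,2^{t/N}$ for some $b>0$ and $N\ge1$.

\begin{cor}
Let $2\le k\le n-2$, fix $r$, and draw the function {\rm(\ref{hard})} once. Suppose that a method records $\lceil mb_t\rceil$ bits at call $t$, and then forms an estimate $\hat x_t$ from its memory. If $N<kd/(40\sqrt m)$, then almost surely $|\hat x_t-\bx|>2^{-b_t}$ for all large $t$.
\end{cor}

\begin{proof}
Summing a geometric series gives $\sum_{t\le T}\sqrt{S_t}\le4N\sqrt{mb_T}+T$. By Theorem \ref{curvature} and the Borel--Cantelli lemma, almost surely
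\[
\limsup_{T\to\infty}\frac1{b_T}\log\frac1{|\hat x_T-\bx|}\le\Big(\frac{40N\sqrt m}{kd}\Big)^2<1 .\qedhere
\]
\end{proof}

\section{A lower bound on bundle size}

When every Hessian is the identity, recording a constant multiple of $n$ words per call squares the error in $k$ calls. To show that the gradients must be \emph{stored}, we have to compress many calls into each message. We use the following version of the idea in \cite{AM}.

\begin{lem}\label{meander}
Let $\cI$ and $\cJ$ be disjoint finite sets. Consider a finite sequence in which each element of $\cI$ occurs at most $a$ times and each element of $\cJ$ at most $b$ times. There are subsets $\cI'\subset\cI$ and $\cJ'\subset\cJ$, each of relative size at least $2^{-a-b}$, such that the sequence splits into at most $a+b+1$ intervals, each avoiding $\cI'$ or avoiding $\cJ'$.
\end{lem}

\begin{proof}
We use induction on $a+b$. The case $ab=0$ is trivial. If at most half the elements of one set occur at all, delete those elements and use one interval. Otherwise, take the shortest prefix containing more than half the elements of one of the sets, say $\cI$. This prefix contains at most half the elements of $\cJ$. Keep the elements of $\cI$ that occur in the prefix and the elements of $\cJ$ that do not. The prefix is the first interval, and the induction hypothesis applies to the rest of the sequence with $a-1$ and $b$.
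\end{proof}

\begin{thm}[Storage with identity Hessians]\label{bundle}
There is an absolute constant $C$ with the following property. Let $2\le k\le n+1$, and let $R\ge1$ be an integer. If a family of methods stores $m$ words and squares the error on $\cQ_I$ in $Rk$ calls, then
\[
m\ge2^{-CR}\,kn .
\]
\end{thm}

\begin{proof}
First consider the translates $f^\circ(\cdot-\bx)$, with $\bx$ uniform in the ball of radius $r$. Given the seed, there are $O(r^{-m})$ possible outputs, so the success probability is $O(r^{n-m})$. Hence $m\ge n$. We may therefore assume that $k\ge2^{12R+10}$, and choose an even integer $p$ with
\[
2^{-12R}k/128\le p\le2^{-12R}k/64 .
\]

\emph{The random functions.} Set $h=\lfloor k/2\rfloor$, and group the pieces into $h$ pairs:
\begin{align*}
f_{2i-1}(x)&=v_{2i-1}+a_i(x)+\tfrac12|x-c|^2,\\
f_{2i}(x)&=v_{2i}-a_i(x)+\tfrac12|x-c|^2 .
\end{align*}
If $k$ is odd, let $f_k(x)=v_k+\frac12|x-c|^2$. The affine function $a_i$ depends on a vector $g_i\in\R^D$. These vectors are independent and uniform in the ball of radius $1/(20k)$. Let $e\in\R^D$ be a fixed unit vector. We choose $D$, $a_i$ and $c$ in one of two ways.

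If $k\le n/2$, take $D=d$, $a_i(x)=g_i^Tu$ and $c=(re,0)$. Define
\[
X=\Big(I+2\sum_ig_ig_i^T\Big)^{-1}e .
\]
Let $\bar u=rX$ and $\bar v_{2i}=-\bar v_{2i-1}=g_i^T\bar u$, with $\bar v_k=0$ if $k$ is odd. All the pieces are equal at $\bx=(\bar u,\bar v)$, and stationarity holds with $\bar\lambda=\frac1k\one-\bar v$. The bounds (\ref{class}) follow from $|\bar u|\le r$ and $|\bar v|\le r/20$.

If $k>n/2$, take $D=h$ and $c=0$. Define $y\in\R^h$ by $y_i=\frac12(v_{2i-1}-v_{2i})$, and take $a_i(x)=g_i^Ty-re_i$. The matrix $\Gamma$ with rows $g_i^T$ has norm at most $1/20$. Define
\[
X=(I+\Gamma)^{-1}e .
\]
Let $\bar u=0$ and $\bar v_{2i-1}=-\bar v_{2i}=rX_i$, again with $\bar v_k=0$ if $k$ is odd. All the pieces are equal at $\bx$, and $|\bx|\le3r/2$. The gradients at $\bx$ lie in $V$, are within $1/(10k)$ of the vectors $\pi_i$, and have mean $\bx$. The map $\mu\mapsto\sum_i\mu_i\nabla f_i(\bx)$ on $V$ is thus within $1/10$ of the identity. It takes the value $-\bx$ at some $\mu$ with $|\mu|\le2r$, and then $\bar\lambda=\frac1k\one+\mu$ gives stationarity.

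In both cases $f\in\cQ_I(r)$, the vector $X$ does not depend on $r$, and an output within $Kr^2$ of $\bx$ yields an estimate within $Kr$ of $X$.

\emph{The protocol.} Fix the seed and a trace. Fewer than $k/6\le h/2$ pairs are visited more than $6R$ times. Apply Lemma \ref{meander} to two disjoint sets, each consisting of $\lfloor h/4\rfloor\ge k/16$ of the other pairs. After discarding surplus elements, we obtain disjoint sets $\cI$ and $\cJ$ of $p$ pairs each. We also obtain a division of the calls into $\ell=12R+1$ intervals, possibly empty, each avoiding $\cI$ or avoiding $\cJ$.

Give Alice the vectors $g_i$ for $i\in\cI$, give Bob those for $i\in\cJ$, and fix the others. As before, the players answer each call with the piece named by the trace. Each interval can be simulated by one player alone, who then sends the method's memory. This protocol has $\ell$ messages of $m$ words each, and it reproduces the true run whenever the trace is correct.

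\emph{The estimate.} If $k\le n/2$, then Lemma \ref{lowrank} applies to each player, with columns $\sqrt2g_i$ and $q=\lfloor d/3\rfloor$. Indeed $d>n/2\ge k$, so $q\ge\max\{4p,n/10\}$. In this case set $\kappa=pq/4$.

If $k>n/2$, then Lemma \ref{linear} applies to each player, with $q=p/2$ and $\Phi=y+\Gamma y-e$. Here the player's matrix consists of $p$ rows of $\Gamma$, and we take $G$ standard Gaussian. Given $G|_F$, the vector $Gy\in\R^{2q}$ is Gaussian with covariance $\dist(y,F)^2I$, which proves (\ref{smallball}). In this case set $\kappa=q^2$.

In either case $\kappa\ge2^{-24R-17}kn$, and each matrix hides $X$ at scales $(\rho,\rho^8)$ with error $O(\rho^\kappa)$. Apply Theorem \ref{tool} with $\rho_t=\rho_{t-1}^8$ and $\rho_\ell=\sqrt r$. As $r\to0$, the protocol estimates $X$ within $Kr$ with probability at most
\[
o(1)+O\Big(\big(r^{-\ell m}\,r^{\kappa8^{-\ell}/2}\big)^{1/q}\Big).
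\]
Suppose that $m<\kappa8^{-\ell}/(2\ell)$. Then this probability tends to zero, uniformly in the seed. By dominated convergence, so does its average over the fixed vectors. The number of traces is independent of $r$, so the method's success probability also tends to zero, a contradiction. Hence $m\ge\kappa8^{-\ell}/(2\ell)$, which proves the theorem.
\end{proof}

\noindent\textbf{Note.} The proof uses the oracle's choice of piece only through the trace, so it also covers methods that name the piece they want. In particular, solving the $h\times h$ system $(I+\Gamma)y=e$ to high precision, with a fixed multiple of $h$ words, requires at least order $h\log h$ readings of a row. With unlimited memory, $h$ readings suffice. Sharan, Sidford and Valiant \cite{SSV} asked for gaps of this kind when examples can be reread. Our system is a perturbation of the identity, rather than their isotropic Gaussian model.

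\medskip
Combining the bounds answers the question we began with.

\begin{cor}[Optimal storage]
Let $2\le k\le n+1$, and fix an integer $R\ge1$. Up to positive factors depending only on $R$, the least storage with which the error can be squared in $Rk$ calls is $kn$ words on $\cQ_I$, and $n^2$ words on $\cQ$.
\end{cor}

\begin{proof}
Proposition \ref{upper} gives both upper bounds. Theorem \ref{bundle} gives the lower bound on $\cQ_I$, and hence also on $\cQ$ when $k>n/2$. When $k\le n/2$, we have $k\le n-2$, and Corollary \ref{sqrt} gives $m\ge n^2/(400R^2)$.
\end{proof}

\subsubsection*{Slower methods}

For recording methods with $k\le n/2$, Corollary \ref{sqrt} is sharp throughout its stated range. For storage, our bounds match when $R$ is bounded, but we have not determined the dependence on $R$ as it grows. Up to absolute constants, the least storage on $\cQ$, for $k\le n/2$, lies between $n+n^2/R^2$ and $n+n^2/R$ words. On $\cQ_I$ it lies between $n+2^{-CR}kn$ and $n+kn/R$ words. An exponential loss of this kind is familiar from lower bounds for general branching programs \cite{BSSV}.

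\end{document}
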